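# Nearly Tight Lower Bounds on the Search over Intensity Multisets in Multileaf Collimator Leaf Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the delivery phase of Intensity Modulated Radiation Therapy (IMRT), in which an integer matrix must be written as a weighted sum of few row-convex binary matrices, or apertures. The exact algorithm of Taşkın, Smith, Romeijn, and Dempsey selects the multiset of weights in a master problem, tests it row by row, and adds a cut after each failure. With at most $K$ apertures and intensities at most $L$, there are $M=\binom{K+L}{K}$ multisets. We determine how much of this search can be avoided in the worst case when $L$ is superlinear and subexponential in $K$.

Our first result is unconditional. For every $\varepsilon>0$, whenever $\log(L/K)$ and $K/\log(L/K)$ are sufficiently large, there is a $2K\times2K$ instance on which the master problem needs $M^{1-\varepsilon}$ cuts. This holds for arbitrary valid inequalities in the master variables, even if each is derived from $\Theta(K/\log(L/K))$ rows at once, with a small constant depending on $\varepsilon$. At most $M$ of the original cuts suffice on these instances.

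Our second result assumes the Strong Exponential Time Hypothesis. For each smoothly growing, efficiently computable choice of $L$ in this range, no algorithm decides whether $K$ apertures suffice in time $M^{1-\varepsilon}$ times a polynomial. Enumeration takes time $M^{1+o(1)}$ times a polynomial. Both results also cover total treatment time.

## 1 Introduction and Literature Survey

Radiation therapy for cancer aims to give a high dose to a tumor while protecting the tissue around it. In IMRT, each beam is divided into a grid of *bixels*, and a nonnegative integer matrix, the *fluence map*, prescribes the intensity of each bixel. A multileaf collimator delivers this map through a sequence of *apertures*, each of which exposes one (possibly empty) interval in every row. The setup time is proportional to the number of apertures, and the *beam-on-time* is the sum of their intensities. For example,

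$$\begin{bmatrix}2&0&7\\4&0&5\end{bmatrix}=2\times\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix}+3\times\begin{bmatrix}0&0&1\\0&0&1\end{bmatrix}+4\times\begin{bmatrix}0&0&1\\1&0&0\end{bmatrix}$$

uses three apertures and has beam-on-time 9. Either row alone needs only two apertures, but the rows would require different intensities, namely $\{2,7\}$ and $\{4,5\}$. The shared multiset of intensities is the only link between the rows.

Beam-on-time can be minimized in polynomial time (see Ahuja and Hamacher [2]). Minimizing the number of apertures is strongly NP-hard (Baatar et al. [4]) and APX-hard (Bansal et al. [5]), and Collins et al. [11] proved NP-hardness for a single column. Kalinowski [16] and Biedl et al. [6] gave algorithms that are polynomial for fixed maximum intensity, and Bredereck et al. [8] studied several parameterizations of the single-row problem. Exact computational approaches include those of Baatar et al. [3], Ernst et al. [12], and Cambazard et al. [10].

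Taşkın et al. [19] solved clinical instances by separating the choice of intensities from the choice of leaf positions. Their master problem proposes a multiset, and a subproblem checks it against each row. They strengthen the master problem with valid inequalities obtained from rows and their subsequences, and they prove that the subproblem is strongly NP-complete. However, for $K$ apertures the subproblem costs only $2^{O(K)}$ times a polynomial, whereas there are at least $(L/K)^K$ multisets with intensities up to $L$. When $L/K$ is large, the potential bottleneck is therefore the master problem. To our knowledge, none of the results above says how far stronger inequalities, or a different algorithm, can reduce this cost.

Related questions have been studied for other problems. Abboud et al. [1] and Bringmann et al. [9] proved tight conditional lower bounds for subset sum and bin packing. There the numbers to be packed are part of the input, while here they are the unknowns. For decomposing a flow into $k$ paths of unknown weights, Kloster et al. [18] gave an algorithm with parameter dependence $2^{O(k^2)}$. Jeroslow [14] and Kaibel and Weltge [15] developed lower bounds on the number of inequalities in an integer program, and our counting argument follows their approach.

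The main contribution of this paper is to show that the search over multisets is essentially exhaustive in the worst case, provided that $L/K$ is large and $\log L$ is small relative to $K$. We prove this unconditionally for master problems whose cuts each use a limited number of rows (Theorem 1). We prove it for all algorithms under the Strong Exponential Time Hypothesis, along smooth and efficiently computable growth rates of $L$ (Theorem 2). In both cases the exponent is best possible. The proofs rest on a fluence map that forces the number of apertures, yet leaves almost every aperture free to take any of $(L/K)^{1-\varepsilon}$ intensities.

In Section 2 we construct this map. In Section 3 we derive the lower bounds and compare them with upper bounds. Section 4 lists the remaining questions.

## 2 Fluence Maps with Many Candidate Multisets

We denote a fluence map by $B$, its binary encoding length by $|B|$, and its minimum beam-on-time by $\tilde z$. The integer $L$ is an upper bound on its entries. Logarithms have base two, and for a number of apertures $K$ we write

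$$\lambda=\log(L/K),\qquad M=\binom{K+L}{K}.$$

Thus $M$ counts the multisets of at most $K$ elements of $\{1,\dots,L\}$. For $L\ge K$, the standard binomial estimates give

$$K\lambda\le\log M\le K(\lambda+3).\tag{1}$$

We recall the decomposition framework in Section 2.1 and collect three elementary tools in Section 2.2. The construction is given in Section 2.3 and analyzed in Section 2.4.

### 2.1 Decomposition Framework

For a multiset $W$ of positive integers, let $|W|$ be its number of elements and $\|W\|$ their sum. Unions and differences of multisets add and subtract multiplicities.

Following [19], $W$ is *compatible* with a row if the row can be obtained by assigning an interval, possibly empty, to each element of $W$ and adding the intensities on each bixel. It is *feasible* if it is compatible with every row. The leaf sequencing problem is to minimize the *total treatment time*

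$$w_1|W|+w_2\|W\|\tag{2}$$

over feasible multisets. We assume that $w_1>0$ and $w_2\ge0$. Taking $w_2=0$ minimizes the number of apertures.

The master problem in [19] has a variable $x_\ell$ for the multiplicity of intensity $\ell$, together with binary variables indicating the value of each $x_\ell$. Every linear inequality in these variables has the form

$$\sum_{\ell=1}^L\varphi_\ell(x_\ell)\ge\gamma\tag{3}$$

for some real functions $\varphi_\ell$.

Call a multiset with elements in $\{1,\dots,L\}$ *promising* if its value (2) is below the optimal value. An *$h$-row cut* is an inequality (3) for which there is a set $H$ of at most $h$ rows such that every promising multiset compatible with all rows in $H$ satisfies the inequality. A collection of cuts *closes the gap* if every promising multiset violates at least one of them.

The master problem proves optimality only when its cuts close the gap, regardless of how it is solved. All the cuts and valid inequalities of [19], including those based on subsequences, are one-row cuts. The multiplicity bounds that [19] obtains from a heuristic solution exclude no promising multiset.

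### 2.2 Separated Rows

For positive integers $d_1,\dots,d_t$, called *demands*, let $\langle d_1,\dots,d_t\rangle$ denote the row $[d_1\;0\;d_2\;0\;\cdots\;0\;d_t]$, padded with zeros as needed. A multiset is compatible with this row if and only if it has disjoint submultisets with sums $d_1,\dots,d_t$. All rows in our constructions have this form.

**Lemma 1.** If $y\in W$, then $W$ is compatible with $\langle d_1,\dots,d_t,y\rangle$ if and only if $W\setminus\{y\}$ is compatible with $\langle d_1,\dots,d_t\rangle$.

*Proof.* Sufficiency is clear. For necessity, fix a copy of $y$ in $W$, and let $Y$ be the submultiset meeting the last demand. If the copy belongs to $Y$, then $Y=\{y\}$. If it serves another demand, exchange it with $Y$. If it is unused, let it replace $Y$. In each case the other demands are met without it. □

The next lemma counts the dose that must come from small intensities. The same count underlies inequality (32) of Taşkın et al. [19] and Lemma 4 of Biedl et al. [7].

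**Lemma 2.** Let $0<\tau_1\le\dots\le\tau_\kappa$. Suppose that, for each $i$, the elements of $W$ not exceeding $\tau_i$ have sum greater than $\tau_1+\dots+\tau_{i-1}$. Then $|W|\ge\kappa$, and the $i$th smallest element of $W$ is at most $\tau_i$ for each $i\le\kappa$.

*Proof.* We use induction on $i$. If fewer than $i$ elements were at most $\tau_i$, they would be among the $i-1$ smallest. Their sum would then be at most $\tau_1+\dots+\tau_{i-1}$, a contradiction. □

We will also need one small multiset that can meet many unknown demands at once. Binary expansion spends one element per binary digit of each demand, which is too expensive for our purpose. The following lemma saves a factor of order $\log D$.

**Lemma 3.** Let $D\ge2$ and $\delta\ge1$ be integers, and put $C=4D\sum_{t=0}^{\delta-1}D^t$. The multiset of the $5D\delta$ numbers

$$aD^t\qquad(1\le a\le5D,\ \ 0\le t<\delta)$$

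is compatible with $\langle C+z_1,\dots,C+z_D\rangle$ for all integers $0\le z_1,\dots,z_D<D^\delta$.

*Proof.* Write the $z_j$ in base $D$ and treat each position $t$ separately. For a digit $d$, consider the $2D-1$ disjoint pairs

$$\{a,\ 4D+d-a\}\subseteq\{1,\dots,5D\},\qquad a=1,\dots,2D-1.$$

We assign one such pair, scaled by $D^t$, to each demand in turn. Earlier demands have used at most $2D-2$ numbers at this position, so a pair is always available. Summing over $t$, demand $j$ receives $C+z_j$. □

### 2.3 Construction of the Frame

Fix $\varepsilon\in(0,1)$, and set $p=\lceil100/\varepsilon\rceil$ and $D=2^{p^2}$. We assume that

$$D\le\lambda\le K/D.\tag{4}$$

Let $\sigma=\lfloor\lambda/(p+7)\rfloor$, and let $r$ be the largest multiple of $p$ with $r\sigma\le(1-34/p)K$. Put

$$q=r\sigma,\qquad\beta=p\sigma,\qquad X=2^\beta.$$

The construction will have $q$ free intensities, each with $X$ possible values.

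Since $p\sigma\le\lambda\le K/p$, we have $q\ge(1-35/p)K\ge K/2$. Since $\lambda\ge p^2$, we have $\beta\ge(1-7/p)\lambda-p\ge(1-8/p)\lambda$. Together with (4), this gives

$$\sigma\ge p^2,\qquad r\ge K/\lambda\ge D,\qquad 34q/p\le K-q\le q,\qquad q\beta\ge(1-43/p)K\lambda.\tag{5}$$

**Free intensities.** Define

$$U=8^\sigma X,\qquad V=4^\sigma U,\qquad A=2qV.$$

For each *level* $s=1,\dots,\sigma$ and each *chain* $j=1,\dots,r$, define the *anchor*

$$a_{sj}=3^sA+jV+U,$$

and let $\bar a_j=\sum_sa_{sj}$. We sometimes abbreviate $(s,j)$ to a single index $i$. The anchors increase strictly in lexicographic order. Because $X\le U$, $(\sigma+1)U<V$, and $(q+1)V\le A$, they satisfy

$$3^sA+jV\le a_{sj}-X,\qquad a_{sj}+U\le(3^s+1)A,\tag{6}$$

$$\sum_{t=1}^sa_{tj}+U<A\sum_{t=1}^s3^t+(\sigma j+1)V\le A\Big(\sum_{t=1}^s3^t+1\Big)<3^{s+1}A.\tag{7}$$

Every demand used below is at most $qU$ or at most $\bar a_r+U$. By (7), it is therefore at most

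$$3^{\sigma+1}A=6\cdot3^\sigma q\,2^{\beta+5\sigma}\le q\,2^{(p+7)\sigma}\le L.$$

**Fixed intensities.** Apply Lemma 3 with $\delta=\lceil(\beta+\sigma)/p^2\rceil\le2\sigma/p$, and let $E$ consist of $\lceil2r/D\rceil$ copies of the resulting multiset. Since $D^\delta\ge\sigma X$,

$$E\text{ can meet any }2r\text{ or fewer demands in }[C,\ C+\sigma X).\tag{8}$$

We have $|E|\le15r\delta\le30q/p$. The number $C$ and all elements of $E$ are at most $8D^\delta\le2^{\beta+\sigma+p^2+3}\le U$.

Let $P_0=\{1,2,4,\dots,2^{\beta-1}\}$. Then

$$|E|+|P_0|\le31q/p.\tag{9}$$

Now let $P$ be any multiset such that

$$E\cup P_0\subseteq P,\qquad|P|\le q,\qquad\max P\le U.\tag{10}$$

Its remaining elements will be chosen in Section 3.

For $Q\subseteq P$, we write $\langle d_1,\dots,d_t\mid Q\rangle$ for the row whose demands are $d_1,\dots,d_t$ and the elements of $P\setminus Q$. By Lemma 1, a multiset $P\cup Y$ is compatible with this row if and only if $Q\cup Y$ is compatible with $\langle d_1,\dots,d_t\rangle$. In this way a row can specify which fixed intensities are available.

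**Rows.** The *frame* consists of the following $1+\sigma+q$ rows.

(F1) One row whose demands are the elements of $P$.

(F2) For each level $s$, one row with the $r$ demands $a_{sj}+C$ and, if $s>1$, the $r$ further demands $a_{1j}+\dots+a_{s-1,j}+C$, for $j=1,\dots,r$.

(F3) For each anchor $a_i$, the row $\langle a_i\mid P_0\rangle$.

For $\mathbf e\in\{0,\dots,X-1\}^q$, define

$$W(\mathbf e)=P\cup\{a_{sj}-e_{sj}:\ 1\le s\le\sigma,\ 1\le j\le r\}.$$

We call $a_{sj}-e_{sj}$ a *free element*, and write $\bar e_j=\sum_se_{sj}$.

### 2.4 Analysis of the Frame

We first show that a demand near an anchor singles out one free element.

**Lemma 4.** Suppose that

$$a_i+z=\sum_{i'\in J}(a_{i'}-e_{i'})+z'$$

for a set $J$ of indices, where $0\le e_{i'}<X$ and $0\le z,z'\le U/2$. Then $J=\{i\}$.

*Proof.* By (6), each term of the sum is at least $3A$ and the left-hand side is at most $(3^\sigma+1)A$. Hence $|J|\le3^\sigma$, and

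$$\Big|a_i-\sum_{i'\in J}a_{i'}\Big|\le U/2+3^\sigma X<U.$$

All anchors are multiples of $U$, so this difference is zero. Each anchor is congruent to $U$ modulo $4^\sigma U$, which gives $|J|\equiv1\pmod{4^\sigma}$. Thus $|J|=1$, and $J=\{i\}$ because the anchors are distinct. □

**Proposition 1.** A multiset with at most $|P|+q$ elements is compatible with all rows of the frame if and only if it equals $W(\mathbf e)$ for some $\mathbf e\in\{0,\dots,X-1\}^q$.

*Proof.* The multiset $W(\mathbf e)$ is clearly compatible with (F1). In (F2), use the corresponding free element for each anchor and complete the demands by (8). In (F3), use $a_i-e_i$ and the binary expansion of $e_i$.

Conversely, let $W$ be compatible with the frame, with $|W|\le|P|+q$. Let $\tau$ be the sorted list of the elements of $P$ and the $q$ numbers $a_i+C$. Put $\Delta=\|P\|+qC$, so that $\Delta\le2qU<A$.

We verify the hypothesis of Lemma 2, using the fact that a demand can be served only by elements that do not exceed it. For entries of $\tau$ that come from $P$, the hypothesis follows from (F1). Consider an entry $a_{sj}+C$. By (7), the demands not exceeding it in row $s$ of (F2) include all the further demands, as well as $a_{s1}+C,\dots,a_{sj}+C$. Their total is at least

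$$\sum_{i\le(s,j)}a_i>\Delta+\sum_{i<(s,j)}a_i.$$

The right-hand side is at least the sum of the earlier entries of $\tau$, as required.

It follows that $|W|=|P|+q$ and that the sorted list of $W$ is bounded termwise by $\tau$. Row $\sigma$ of (F2) gives $\|W\|\ge\sum_ia_i$, which is the sum of $\tau$ minus $\Delta$. Hence no element falls short of its bound by more than $\Delta$. Label the $q$ largest elements $g_{sj}$, in nondecreasing order along the lexicographic order of $(s,j)$. Then

$$g_{sj}>a_{sj}-A>(3^s-1)A\ge2A.\tag{11}$$

These elements are too large for (F1). The other $|P|$ elements must therefore sum to at least $\|P\|$. They are bounded termwise by $P$, so they form exactly $P$.

It remains to show that $g_{sj}\in(a_{sj}-X,\ a_{sj}]$. We use induction on the level $s$. By (F3), $a_{sj}$ is a sum of some of the $g$'s and a number in $[0,X)$. Elements of higher levels are too large, by (6) and (11). Elements of lower levels alone cannot give this sum, by the induction hypothesis and Lemma 4. So an element of level $s$ is used.

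By (6) and (11), this element leaves a remainder below $2A$, so no second $g$ is used. Thus each of the $r$ disjoint intervals $(a_{sj}-X,\ a_{sj}]$ contains an element of level $s$. There are exactly $r$ such elements and they are sorted, which completes the induction. □

The next lemma plays the role of Lemma 4 for entire chains.

**Lemma 5.** Suppose that disjoint submultisets of $W(\mathbf e)$ meet the $r$ demands $\bar a_j+z_j$, where $|z_j|\le U$. Then the free elements assigned to demand $j$ are exactly those of chain $j$.

*Proof.* The demands total at least $\sum_ia_i-rU$. If a free element were unused, the supply would be at most $\sum_ia_i-3A+qU$, which is smaller. So all free elements are used.

We claim that each demand receives exactly one element of every level. Suppose that this holds for the levels above $s$. By (6), a demand receiving two elements of level $s$ would receive at least

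$$A\sum_{t=s}^\sigma3^t+3^sA\ge A\Big(\sum_{t=1}^\sigma3^t+1\Big),$$

contradicting (7). The $r$ elements of level $s$ thus go to distinct demands, and the claim follows by downward induction.

By (6) and the first inequality in (7), the chain indices of the $\sigma$ free elements assigned to demand $j$ sum to at most $\sigma j$. For $j=1$ they must all equal 1. Once chains $1,\dots,j-1$ have been used for their own demands, the indices for demand $j$ must likewise all equal $j$. □

Finally, we define a row that controls beam-on-time. For an integer $0\le c\le q(X-1)$, consider

$$\big\langle\,\bar a_1+C,\ \dots,\ \bar a_r+C,\ \|P\|-rC-c\,\big\rangle.\tag{12}$$

The last demand is positive, since (8) gives $\|P\|>\|E\|\ge rC+q(X-1)$. The demands sum to

$$Z_c=\sum_ia_i+\|P\|-c.$$

**Lemma 6.** Every multiset compatible with (12) has sum at least $Z_c$. If $\sum_ie_i=c$, then $W(\mathbf e)$ is compatible with (12) and has sum $Z_c$.

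*Proof.* The first claim holds because the demands are met by disjoint submultisets. For the second, assign chain $j$ to demand $j$ and complete it by (8). The unused elements of $P$ then sum to the last demand. □

## 3 Lower Bounds and Comparisons

### 3.1 Valid Inequalities for the Master Problem

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a constant $D$ with the following property. For all positive integers $K$ and $L$ with $D\le\lambda\le K/D$, there is a $2K\times2K$ fluence map with entries at most $L$ such that:

(i) the minimum number of apertures is $K$, and it is attained by a decomposition with minimum beam-on-time;

(ii) for all $w_1>0$, $w_2\ge0$, and $1\le h\le K/(D\lambda)$, every collection of $h$-row cuts that closes the gap has at least $M^{1-\varepsilon}$ members.

The value $h=1$ is always allowed. When $L/K$ is a large constant, each cut may use a fixed positive fraction of all rows.

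The idea is to prescribe every chain sum $\bar e_j$, and then add a row that requires some chain sum to deviate. Very many vectors $\mathbf e$ have the prescribed sums, and we show that one cut can remove only a few of them.

*Proof.* We use the parameters of Section 2.3.

*The candidates.* Consider the $\sigma\times p$ arrays with entries in $\{0,\dots,X-1\}$. Each of their $\sigma+p$ row and column sums takes at most $X^2$ values. Hence there is a set $\mathcal A$ of arrays, all with the same row sums and the same column sums, such that

$$|\mathcal A|\ge X^{p\sigma-2\sigma-2p}\ge X^{(1-4/p)p\sigma}.\tag{13}$$

Divide the chains into $r/p$ *blocks* of $p$ chains each. Let $\Omega$ be the set of vectors $\mathbf e$ whose restriction to each block lies in $\mathcal A$, with levels as rows and chains as columns. Then $|\Omega|=|\mathcal A|^{r/p}$. On $\Omega$, each $\bar e_j$ has a constant value $c_j$. Put $c=\sum_jc_j$.

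*The fluence map.* Let $G=2pX$. Let $Q$ consist of $p$ copies of the set $\{1,2,4,\dots,2^\beta\}$, together with the following $r$ elements, which we call *tokens*:

- $r-p$ copies of $G$;
- $p-1$ copies of $G-X$;
- one copy of $G+1$.

Then $|Q|=r+p(\beta+1)\le2q/p$ and $\max Q\le U$. By (5) and (9), we can pad $E\cup P_0\cup Q$ with ones to obtain a multiset $P$ that satisfies (10) and has $|P|+q=K-1$.

The map $B$ consists of the frame, the row (12), the $r$ rows

$$\langle\,\bar a_1+C,\dots,\bar a_{j-1}+C,\ \ \bar a_j-c_j,\ \ \bar a_{j+1}+C,\dots,\bar a_r+C\,\rangle,\qquad j=1,\dots,r,\tag{14}$$

and the row

$$\langle\,\bar a_1-c_1+G,\ \dots,\ \bar a_r-c_r+G\mid Q\,\rangle.\tag{15}$$

There are $q+\sigma+r+3\le2K$ rows, each with at most $K$ demands. We pad $B$ with zeros to size $2K\times2K$.

*Proof of (i).* Suppose that a multiset with at most $K-1$ elements is feasible. By Proposition 1, it equals some $W(\mathbf e)$. Lemma 5 applied to (14) gives $\bar e_j\ge c_j$ for all $j$, and Lemma 6 gives $\sum_j\bar e_j\le c$. Hence $\bar e_j=c_j$ for all $j$.

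Lemma 5 applied to (15) now shows that $Q$ has $r$ disjoint submultisets of sum $G$. The elements other than tokens sum to $p(2X-1)<G$, so each submultiset contains a token. All $r$ tokens are therefore used, including $G+1$, which is impossible. So at least $K$ apertures are needed. By Lemma 6, the beam-on-time is at least $Z_c$.

For the converse, take $\mathbf e\in\Omega$. By Proposition 1, Lemma 6, and (8), $W(\mathbf e)$ is compatible with all rows other than (15). Split the token $G+1$ into $G$ and $1$, which preserves these compatibilities. Row (15) can now be delivered as well: each demand takes its chain and either a token $G$, or a token $G-X$ and a copy of $X=2^\beta$. This feasible multiset has $K$ elements and sum $Z_c$, proving (i).

*Proof of (ii).* By (i), the optimal value is $w_1K+w_2Z_c$. Every $W(\mathbf e)$ with $\sum_ie_i=c$ is therefore promising.

Fix an $h$-row cut (3) and its set of rows $H$. Call a block *watched* if $H$ contains the row (14) for one of its chains $j$. At most $h$ blocks are watched.

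The intervals $(a_i-X,\ a_i]$ are disjoint and contain no element of $P$. Thus the left-hand side of (3) at $W(\mathbf e)$ has the form

$$\Phi(\mathbf e)=\text{constant}+\sum_i\psi_i(e_i),\qquad\psi_i(t)=\varphi_{a_i-t}(1)-\varphi_{a_i-t}(0).\tag{16}$$

We claim that if $\mathbf e,\mathbf e'\in\Omega$ both violate the cut, then they agree on every unwatched block. Suppose instead that they differ at level $s$ of an unwatched block. Exchange their $p$ entries at that level of that block, obtaining $\mathbf f$ and $\mathbf f'$.

Let $d_j=\bar f_j-c_j$. Outside the block, $d_j=0$. Inside it, $|d_j|<X$ and not all $d_j$ vanish. They sum to zero, because the arrays in $\mathcal A$ have equal row sums. Hence $d_{j^*}>0$ for some chain $j^*$ in the block.

Since $\sum_if_i=c$, the multiset $W(\mathbf f)$ is promising and is compatible with the frame and with (12). By (8), it is compatible with (14) for each $j$ outside the block. It is also compatible with (15). Indeed, after chain $j$ is assigned to demand $j$, the remainder is $G+d_j$, which we supply as follows:

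- each of the $r-p$ chains outside the block takes a token $G$;
- chain $j^*$ takes the token $G+1$ and the binary expansion of $d_{j^*}-1$;
- each other chain in the block takes a token $G-X$ and the binary expansion of $X+d_j$.

Each chain in the block uses its own copy of $\{1,2,\dots,2^\beta\}$.

Thus $W(\mathbf f)$ is compatible with all rows in $H$, and $\Phi(\mathbf f)\ge\gamma$. By symmetry, $\Phi(\mathbf f')\ge\gamma$. But (16) gives

$$\Phi(\mathbf f)+\Phi(\mathbf f')=\Phi(\mathbf e)+\Phi(\mathbf e')<2\gamma.$$

This contradiction proves the claim.

Each cut therefore removes at most $|\mathcal A|^h$ members of $\Omega$, and closing the gap takes at least $|\mathcal A|^{r/p-h}$ cuts. By (5), $h\le r/D\le r/p^2$. Using (13), (5), and (1), the logarithm of the number of cuts is at least

$$(1-1/p)(1-4/p)\,q\beta\ \ge\ (1-48/p)K\lambda\ \ge\ (1-49/p)\log M\ \ge\ (1-\varepsilon)\log M.\qquad\square$$

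**Remark 1.** All promising multisets used in the proof have beam-on-time $\tilde z$. The bound therefore also holds for the lexicographic variant in [19], which minimizes the number of apertures subject to minimum beam-on-time. Their elements do not exceed the largest entry of $B$, so omitting larger intensities from the master problem does not help either.

### 3.2 Arbitrary Exact Algorithms

The Strong Exponential Time Hypothesis (SETH), which originates with Impagliazzo and Paturi [13], states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

Fix $w_1>0$ and $w_2\ge0$. Given $B$ and $K$, we may ask whether $B$ has a decomposition

(a) with at most $K$ apertures and beam-on-time $\tilde z$;

(b) with total treatment time at most $w_1K+w_2\tilde z$;

(c) with at most $K$ apertures.

Since every decomposition has beam-on-time at least $\tilde z$, (a) implies (b) and (b) implies (c).

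**Theorem 2.** Assume SETH. Let $\lambda(K)$ be a positive integer function, computable in time polynomial in $K$, such that

$$\lambda(K)\to\infty,\qquad\lambda(K)/K\to0,\qquad\lambda(K+1)/\lambda(K)\to1.$$

Put $L=K2^{\lambda(K)}$. For every $\varepsilon\in(0,1)$, none of (a), (b), and (c) can be decided in time $M^{1-\varepsilon}|B|^{O(1)}$ on fluence maps with entries at most $L$.

For example, the theorem covers $L=\Theta(K\log K)$, $L=\Theta(K^2)$, and $L=\Theta(K2^{\sqrt K})$.

*Proof.* Suppose that such an algorithm exists, and let $p=\lceil100/\varepsilon\rceil$. Fix $k$, and consider a $k$-SAT formula on $N$ variables. We may assume that its clauses are nonempty and distinct, and that no clause contains a variable twice. There are then $N^{O(1)}$ clauses.

Choose the least $K$ with $(1-43/p)K\lambda(K)\ge N$. Then $K=O(N)$, and the assumptions on $\lambda$ give

$$(1-43/p)K\lambda=(1+o(1))N.\tag{17}$$

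For large $N$, condition (4) holds, and both $\sigma$ and $r$ tend to infinity with $N$. Formulas of bounded size are solved directly.

By (5), $q\beta\ge N$. We identify the variables with distinct binary digits of the numbers $e_i$, so that each vector $\mathbf e$ encodes a truth assignment.

*Fixed intensities.* For $u=1,\dots,k$, let $G_u=(4k\beta)^uX$. The elements of *type $u$* are $\beta$ copies of $G_u$ and the numbers

$$G_u+2^t+\theta X\qquad(0\le t<\beta,\ \ \theta\in\{-1,0,1\}).$$

Let $Q$ consist of the elements of all types and $k-1$ copies of $X$. For large $N$,

$$|Q|\le5k\beta\le3q/p,\qquad\|Q\|\le10k\beta(4k\beta)^kX\le U/2.$$

Pad $E\cup P_0\cup Q$ with ones to obtain a multiset $P$ that satisfies (10) and has $|P|+q=K$.

*Clause rows.* Consider a clause with $\nu\le k$ literals. Let $i_1,\dots,i_\mu$ be the distinct indices $i$ for which $e_i$ holds one of its variables. Set $\theta_{ut}=1$ if digit $t$ of $e_{i_u}$ occurs positively in the clause, $\theta_{ut}=-1$ if it occurs negatively, and $\theta_{ut}=0$ otherwise. Let $\pi_u$ be the number of $t$ with $\theta_{ut}=1$.

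Let $Q'\subseteq Q$ consist of $\nu-1$ copies of $X$ and, for each $u\le\mu$, the $\beta$ copies of $G_u$ and the $\beta$ numbers $G_u+2^t+\theta_{ut}X$. The row for the clause is

$$\big\langle\,a_{i_1}+\beta G_1+\pi_1X,\ \dots,\ a_{i_\mu}+\beta G_\mu+\pi_\mu X\ \big|\ Q'\,\big\rangle.\tag{18}$$

We claim that $W(\mathbf e)$ is compatible with (18) if and only if $\mathbf e$ satisfies the clause.

Suppose that it is compatible. Since $\beta G_u+\pi_uX\le\|Q\|\le U/2$, Lemma 4 shows that demand $u$ uses the free element of index $i_u$ and no other. Its elements from $Q'$ thus sum to

$$\beta G_u+\pi_uX+e_{i_u}.\tag{19}$$

Let $n_v\le2\beta$ be the number of these elements that have type $v$. Their terms $2^t$ contribute between $0$ and $kX$ in total, their terms $\theta X$ between $-kX$ and $kX$, and the copies of $X$ between $0$ and $kX$. Also, $0\le\pi_uX+e_{i_u}\le2kX$. Hence

$$\Big|\sum_vn_vG_v-\beta G_u\Big|\le3kX<G_1.$$

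The difference is a multiple of $G_1$, so it vanishes. Uniqueness of expansions in base $4k\beta$ gives $n_u=\beta$ and $n_v=0$ for $v\ne u$.

Let $T$ be the set of $t$ for which demand $u$ uses $G_u+2^t+\theta_{ut}X$. Reducing (19) modulo $X$ gives $\sum_{t\in T}2^t=e_{i_u}$. The number of copies of $X$ used by this demand is then

$$\pi_u-\sum_{t\in T}\theta_{ut},\tag{20}$$

which is the number of false literals of the clause held in $e_{i_u}$. Only $\nu-1$ copies are available in total, so some literal is true.

Conversely, suppose that the clause is satisfied. For each $u$, choose $T$ according to the binary expansion of $e_{i_u}$, add $\beta-|T|$ copies of $G_u$, and add the number (20) of copies of $X$. This gives the sum (19) and uses at most $\nu-1$ copies of $X$ altogether. The claim follows.

*The reduction.* For $c=0,\dots,q(X-1)$, let $B_c$ consist of the frame, all clause rows, and the row (12). Its entries are at most $L$, and it can be constructed in time $N^{O(1)}$.

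If $\mathbf e$ satisfies the formula, then by Lemma 6 question (a) has a positive answer for $B_c$ with $c=\sum_ie_i$. If question (c) has a positive answer for some $B_c$, then Proposition 1 and the claim give a satisfying assignment. Deciding any one of the three questions for all $B_c$ therefore decides satisfiability.

There are at most $qX\le L=2^{o(N)}$ maps. By (1) and (17), the total time is at most

$$2^{\frac{1-\varepsilon}{1-43/p}N+o(N)}\le2^{(1-\varepsilon/2)N+o(N)}.$$

This is $O(2^{(1-\varepsilon/3)N})$ for every fixed $k$, contradicting SETH. □

### 3.3 Comparison with Upper Bounds

The following upper bounds use standard methods. We record them to show that the exponents above cannot be increased.

**Proposition 2.** Let $B$ have entries at most $L$.

(i) If $B$ has a decomposition with at most $K$ apertures and minimum beam-on-time, then at most $M$ of the one-row cuts of [19] close the gap.

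(ii) Each of (a), (b), and (c) can be decided in time $M\,2^{O(K)}|B|^{O(1)}$.

(iii) Each can also be decided in time $2^{K^2+O(K\log K)}|B|^{O(1)}$.

*Proof.* See Appendix A. □

By part (i), the cuts of Taşkın et al. are optimal on the maps of Theorem 1, up to $\varepsilon$ in the exponent. By (1), the time in part (ii) is $M^{1+o(1)}|B|^{O(1)}$ whenever $L/K\to\infty$, which matches Theorem 2.

Part (iii) shows that Theorem 2 needs some upper restriction on $L$. If $\lambda\ge(1+\eta)K$ for a constant $\eta>0$, that algorithm runs in time $M^{1/(1+\eta)+o(1)}|B|^{O(1)}$, and so beats enumeration.

## 4 Conclusions and Future Research

We have determined the worst-case exponent of the search over intensity multisets when $L$ is superlinear and subexponential in $K$. In this range, no family of valid inequalities in the master variables that draws on few rows at a time can guarantee closing the gap with fewer than $M^{1-\varepsilon}$ cuts. Under SETH and the regularity conditions of Theorem 2, the same exponent limits every exact algorithm. Our constants are very large, so these results do not predict running times on clinical maps. They do show that a substantially better general guarantee for the method of [19] would have to use additional structure in such maps.

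Two ranges remain open. The first is that of small constant $L/K$, where the subproblem and the master search can have comparable costs. The second is $\log L=\Theta(K)$, where it would be interesting to locate the point at which enumeration ceases to be optimal. Our maps also use many rows, and we do not know the correct exponents when the number of rows is fixed.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for subset sum and bicriteria path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] R. K. Ahuja and H. W. Hamacher. A network flow algorithm to minimize beam-on time for unconstrained multileaf collimator problems in cancer radiation therapy. *Networks*, 45(1):36–41, 2005.

[3] D. Baatar, N. Boland, S. Brand, and P. J. Stuckey. Minimum cardinality matrix decomposition into consecutive-ones matrices: CP and IP approaches. In *Proceedings of CPAIOR*, LNCS 4510, pages 1–15, 2007.

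[4] D. Baatar, H. W. Hamacher, M. Ehrgott, and G. J. Woeginger. Decomposition of integer matrices and multileaf collimator sequencing. *Discrete Applied Mathematics*, 152:6–34, 2005.

[5] N. Bansal, D. Coppersmith, and B. Schieber. Minimizing setup and beam-on times in radiation therapy. In *Proceedings of APPROX*, 2006.

[6] T. Biedl, S. Durocher, C. Engelbeen, S. Fiorini, and M. Young. Faster optimal algorithms for segment minimization with small maximal value. In *Proceedings of WADS*, LNCS 6844, pages 86–97, 2011.

[7] T. Biedl, S. Durocher, H. H. Hoos, S. Luan, J. Saia, and M. Young. Improved approximation algorithms for segment minimization in intensity modulated radiation therapy. arXiv:0905.4930, 2009.

[8] R. Bredereck, J. Chen, S. Hartung, C. Komusiewicz, R. Niedermeier, and O. Suchý. On explaining integer vectors by few homogeneous segments. *Journal of Computer and System Sciences*, 81(4), 2015.

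[9] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[10] H. Cambazard, E. O'Mahony, and B. O'Sullivan. Hybrid methods for the multileaf collimator sequencing problem. In *Proceedings of CPAIOR*, LNCS 6140, pages 56–70, 2010.

[11] M. J. Collins, D. Kempe, J. Saia, and M. Young. Nonnegative integral subset representations of integer sets. *Information Processing Letters*, 101(3), 2007.

[12] A. T. Ernst, V. H. Mak, and L. R. Mason. An exact method for the minimum cardinality problem in the treatment planning of intensity-modulated radiotherapy. *INFORMS Journal on Computing*, 21(4), 2009.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[14] R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

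[15] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[16] T. Kalinowski. The complexity of minimizing the number of shape matrices subject to minimal beam-on time in multileaf collimator field decomposition with bounded fluence. *Discrete Applied Mathematics*, 157(9), 2009.

[17] R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 12(3):415–440, 1987.

[18] K. Kloster, P. Kuinke, M. P. O'Brien, F. Reidl, F. Sánchez Villaamil, B. D. Sullivan, and A. van der Poel. A practical FPT algorithm for flow decomposition and transcript assembly. In *Proceedings of ALENEX*, 2018.

[19] Z. C. Taşkın, J. C. Smith, H. E. Romeijn, and J. F. Dempsey. Optimal multileaf collimator leaf sequencing in IMRT treatment planning. *Operations Research*, 58(3), 2010. Equation numbers refer to the manuscript of June 21, 2009.

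## Appendix A

In this appendix we prove Proposition 2.

*Part (i).* The inequality $\sum_\ell\ell x_\ell\ge\tilde z$, which is (30) in [19], is a one-row cut because $\tilde z$ is the largest minimum beam-on-time of a single row. The optimal value is at most $w_1K+w_2\tilde z$, so every promising multiset satisfying this inequality has fewer than $K$ elements. There are at most $M-1$ such multisets. Each is incompatible with some row and is removed by the corresponding cut (18) of [19].

*Part (ii).* We can test a multiset of at most $K$ elements against a row by dynamic programming over the bixels. A state records whether the interval of each element has not started, is open, or has ended. We retain the states whose open elements sum to the required intensity. There are at most $3^K$ states per bixel and at most $9^K$ transitions between consecutive bixels. It suffices to apply this test to each row and each of the $M$ multisets.

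*Part (iii).* We accumulate linear equations on the unknown intensities, an idea used by Kloster et al. [18] for flow decomposition. We also use Kannan's theorem [17] that an integer program with $K$ variables can be solved in time $K^{O(K)}$ times a polynomial in its encoding length.

It suffices to decide whether there is a feasible multiset with at most $K$ elements and sum at most a given bound. Question (b) then follows by trying each number of apertures up to $K$. If some row has more than $2K$ distinct positive entries, the answer is no, since $K$ intervals have at most $2K$ endpoints.

Otherwise, we search a tree whose nodes are systems of linear equations in $\omega\in\mathbb Z_{\ge0}^K$, starting from the empty system. At each node we find a solution $\omega$ that respects the bound on the sum, and discard the node if there is none. If the positive entries of $\omega$ form a feasible multiset, we stop.

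If they do not, we choose an incompatible row. For each positive value $b$ in that row and each $S\subseteq\{1,\dots,K\}$ with $\sum_{t\in S}\omega_t\ne b$, we create a child by requiring the variables in $S$ to sum to $b$.

Any feasible vector $\omega^*$ that solves the system at this node also solves the system at some child. To see this, take intervals that deliver the chosen row with intensities $\omega^*$, using empty intervals for its zero entries. These intervals expose no zero bixel. They cannot deliver the row with intensities $\omega$, so some positive bixel gives an equation satisfied by $\omega^*$ and violated by $\omega$.

Each added equation is violated by a solution of the preceding system. It therefore lowers the dimension of the real solution space or makes that space empty. The tree has depth at most $K+1$ and at most $2K\cdot2^K$ children per node, so it has $2^{K^2+O(K\log K)}$ nodes. Each node takes time $K^{O(K)}|B|^{O(1)}$, which proves the bound. □
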